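\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nconv}{\xrightarrow{n\to\infty}}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of a CLT for incomplete U-statistics]{A short proof of the Central Limit Theorem for incomplete U-statistics over triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the Central Limit Theorem (CLT) of L\"owe and Terveer for randomly diluted U-statistics over a triangular array. We differentiate the characteristic function in the direction of the degenerate part only. By symmetry the derivative involves a single summand, and two estimates for this summand replace the whole martingale analysis. The proof also shows that one of the four hypotheses can be weakened, and can be dropped when the sampling probability tends to zero.
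\end{abstract}

\maketitle

\section{Introduction}

The asymptotic theory of U-statistics goes back to Hoeffding \cite{Hoe48}, who proved a CLT for a fixed, non-degenerate kernel. A degenerate kernel can also lead to a normal limit. This may happen if only a random selection of the summands is kept (see Janson \cite{Jan84}), or if the kernel changes with the sample size (see Hall \cite{Hal84}, Jammalamadaka and Janson \cite{JJ86}, and de Jong \cite{dJ87}). Error bounds are available under moment assumptions beyond the second, e.g.\ in \cite{DP19} for varying kernels and in \cite{Leu24} for random selection. The recent limit theorems of \cite{BJ27} cover both features with second moments only, provided that the normalized projections of the kernels converge in a suitable $L^2$ sense.

L\"owe and Terveer \cite{LT20} proved a CLT in which the kernel, the law of the data and the sampling probability all vary with $n$ and need not converge. Their proof, the only one known to us in this generality, verifies the hypotheses of a martingale CLT. It needs a Lindeberg condition for the martingale differences and a law of large numbers for their conditional variances, and these rest on repeated truncations and on case distinctions for products of four summands. This note gives a proof that needs neither.

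The setting is the following. For each $n$ let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ on a measurable space, and let $h$ be a symmetric, measurable, real-valued kernel with
\[
\E[h(X_1,X_2)]=0\qquad\text{and}\qquad 0<\E[h^2(X_1,X_2)]<\infty .
\]
Let $Z_{jk}=Z_{kj}$, $1\le j<k\le n$, be i.i.d.\ Bernoulli variables with parameter $p$, independent of the $X_j$. All these objects depend on $n$, which we suppress in the notation, and we assume $np\to\infty$. The incomplete U-statistic is
\[
\U=\binom n2^{-1}\sum_{1\le j<k\le n}Z_{jk}\,h(X_j,X_k).
\]
Put $g(x)=\int h(x,y)\,\mu(dy)$ and $\tilde h(x,y)=h(x,y)-g(x)-g(y)$. Since $\int g\,d\mu=0$, the symmetric kernel $\tilde h$ is degenerate:
\begin{equation}\label{eq:deg}
\int\tilde h(x,y)\,\mu(dy)=0\qquad\text{for $\mu$-almost all $x$}.
\end{equation}
As in \cite{LT20}, let
\begin{gather*}
\Psi_k(j)=Z_{jk}\,g(X_j),\qquad \tilde\Phi(j,k)=Z_{jk}\,\tilde h(X_j,X_k),\\
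\beta^2=p\,\E[h^2(X_1,X_2)],\qquad\gamma^2=p\,\E[g^2(X_1)],\qquad\theta^2=np\gamma^2+\beta^2/2 .
\end{gather*}
The linear and the degenerate part of the normalized statistic are
\begin{align*}
L&=\sum_{j=1}^nA_j, & A_j&=\frac{(n-1)p}{n\theta}\,g(X_j),\\
Q&=\sum_{j<k}Y_{jk}, & Y_{jk}&=\frac{1}{n\theta}\,\tilde\Phi(j,k).
\end{align*}
Their variances are denoted by $\sigma^2=\E L^2$ and $\tau^2=\E Q^2$. We record a routine second moment computation, which is carried out in the appendix.

\begin{lem}\label{lem:dec}
The variables $A_j$, $1\le j\le n$, and $Y_{jk}$, $1\le j<k\le n$, are centered and pairwise orthogonal, and
\begin{equation}\label{eq:mom}
n\,\E A_1^2\le1,\qquad n^2\,\E Y_{12}^2\le2,\qquad\sigma^2+\tau^2\nconv1 .
\end{equation}
Moreover, $\U/\sqrt{\Var\U}-(L+Q)\to0$ in $L^2$.
\end{lem}

To state the theorem, write
\begin{gather*}
H(x,y)=\int h(x,z)h(y,z)\,\mu(dz),\qquad G_1(2,3)=Z_{12}Z_{13}H(X_2,X_3),\\
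\tilde H(1,1)=\E[\tilde h^2(X_1,X_2)\mid X_1].
\end{gather*}

\begin{theorem}[{L\"owe and Terveer \cite[Theorem 1.5]{LT20}}]\label{thm:main}
Suppose that, for every $\eps>0$,
\begin{align}
\frac1{n\theta^2}\,\E\Bigl[\Bigl(\sum_{k=2}^n\Psi_k(1)\Bigr)^2\1_{\{|\sum_{k=2}^n\Psi_k(1)|\ge\eps\theta n\}}\Bigr]&\nconv0,\tag{C1}\label{C1}\\
\theta^{-2}\,\E\bigl[\tilde\Phi^2(1,2)\1_{\{|\tilde\Phi(1,2)|\ge\eps\theta n\}}\bigr]&\nconv0,\tag{C2}\label{C2}\\
p\,\theta^{-2}\,\E\bigl[\tilde H(1,1)\1_{\{\tilde H(1,1)\ge\eps\theta^2n/p\}}\bigr]&\nconv0,\tag{C3}\label{C3}\\
\theta^{-4}\,\E\bigl[G_1^2(2,3)\bigr]&\nconv0.\tag{C4}\label{C4}
\end{align}
Then $\U/\sqrt{\Var\U}$ converges in distribution to the standard normal law.
\end{theorem}

\begin{rem}
Proving a CLT through an approximate differential equation for the characteristic function is Tikhomirov's version \cite{Tik80} of Stein's method \cite{Ste72}. Splitting a sum into one summand, its neighbours and an independent rest is standard in that method, see \cite{BE85,BKR89}. The two were combined for subgraph counts in \cite{Rol17,ER21}. It is also known that small eigenvalues force quadratic forms to be nearly normal, see \cite{dJ87,GT99}.

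Two observations make these ideas efficient here. First, we differentiate $\E e^{\ii(sL+tQ)}$ in $t$ only, so that no covariance between $L$ and $Q$ has to be controlled. Second, the neighbours of $Y_{12}$ contribute, conditionally, a function of $X_1$ times a function of $X_2$. Their correlation with $Y_{12}$ is therefore bounded by an operator norm, without any expansion. The martingale criterion \cite[Theorem 1.4]{LT20}, which is the first step of the original proof, is bypassed, and no other result of \cite{LT20} is used.
\end{rem}

The note is arranged as follows. Section \ref{sec:C4} turns \eqref{C4} into a bound on an operator norm. Section \ref{sec:proof} contains the proof of Theorem \ref{thm:main}, and Section \ref{sec:alt} notes the weaker hypotheses under which it works. Lemma \ref{lem:dec} is checked in the appendix.

\section{An alternative condition for (C4)}\label{sec:C4}

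Let $\|\cdot\|$ be the norm of the complex space $L^2(\mu)$. Let $\lambda$ be the smallest constant such that
\begin{equation}\label{eq:lambda}
\Bigl|\iint\tilde h(x,y)\,u(x)\,w(y)\,\mu(dx)\mu(dy)\Bigr|\le\lambda\,\|u\|\,\|w\|
\end{equation}
for all $u,w\in L^2(\mu)$. Thus $\lambda$ is the norm of the integral operator with kernel $\tilde h$.

\begin{prop}\label{prop:C4}
Condition \eqref{C4} implies
\begin{equation}
p\lambda/\theta\nconv0.\tag{C4$^*$}\label{C4s}
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:deg}, centering $u$ and $w$ does not change the integral in \eqref{eq:lambda}, and it does not increase their norms. For centered $u$ and $w$ we may replace $\tilde h$ by $h$. Two applications of the Cauchy--Schwarz inequality then bound the squared modulus of the integral by
\begin{align*}
\|w\|^2\int\Bigl|\int h(x,z)u(x)\,\mu(dx)\Bigr|^2\mu(dz)
&=\|w\|^2\iint H(x,y)\,u(x)\overline{u(y)}\,\mu(dx)\mu(dy)\\
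&\le\|w\|^2\,\|u\|^2\,\E[H^2(X_2,X_3)]^{1/2}.
\end{align*}
Hence $\lambda^4\le\E[H^2(X_2,X_3)]=p^{-2}\,\E[G_1^2(2,3)]$, and so
\[
(p\lambda/\theta)^4\le p^2\,\theta^{-4}\,\E[G_1^2(2,3)]\nconv0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The following proposition says that $Q$ is asymptotically normal and asymptotically independent of $L$. It reduces the theorem to the CLT for the i.i.d.\ sum $L$.

\begin{prop}\label{prop:main}
Under \eqref{C2}, \eqref{C3} and \eqref{C4s}, for all $s,t\in\R$,
\[
\E e^{\ii(sL+tQ)}-e^{-\tau^2t^2/2}\,\E e^{\ii sL}\nconv0 .
\]
\end{prop}

Fix $M>0$ and let $|s|,|t|\le M$. Write $Y=Y_{12}$ and sort the summands of $T=sL+tQ$ according to which of the indices $1$ and $2$ they carry:
\[
T=T_0+R_1+R_2+tY,\qquad R_j=sA_j+t\sum_{k=3}^nY_{jk}\quad(j=1,2).
\]
The summands in $T_0$ carry neither index, so $T_0$ is independent of $Y$. By Lemma \ref{lem:dec},
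\begin{equation}\label{eq:R}
n\,\E R_1^2=n\,\E R_2^2=s^2n\,\E A_1^2+t^2n(n-2)\,\E Y^2\le3M^2 .
\end{equation}
We need to evaluate $\E[Ye^{\ii T}]$. This is done in two lemmas: the first removes $tY$ from the exponent, and the second measures the effect of putting it back.

\begin{lem}\label{lem:one}
We have $n^2\,\bigl|\E[Ye^{\ii(T-tY)}]\bigr|\le3M^2p\lambda/\theta$.
\end{lem}

\begin{proof}
Let $\mathcal G$ be generated by all the $X_j$ and $Z_{jk}$ other than $X_1$, $X_2$ and $Z_{12}$. Given $\mathcal G$, the term $T_0$ is constant, while $R_1=r_1(X_1)$ and $R_2=r_2(X_2)$ for fixed functions $r_1$ and $r_2$. Therefore
\[
\E[Ye^{\ii(T-tY)}\mid\mathcal G]
=\frac{p\,e^{\ii T_0}}{n\theta}\iint\tilde h(x,y)\bigl(e^{\ii r_1(x)}-1\bigr)\bigl(e^{\ii r_2(y)}-1\bigr)\,\mu(dx)\mu(dy),
\]
where \eqref{eq:deg} allowed us to subtract $1$ from each exponential. By \eqref{eq:lambda} and $|e^{\ii r}-1|\le|r|$, the modulus of the right hand side is at most
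\[
\frac{p\lambda}{n\theta}\,\|r_1\|\,\|r_2\|\le\frac{p\lambda}{2n\theta}\,\E[R_1^2+R_2^2\mid\mathcal G].
\]
Now take expectations and use \eqref{eq:R}.
\end{proof}

\begin{lem}\label{lem:two}
Under \eqref{C2} and \eqref{C3}, uniformly in $|s|,|t|\le M$,
\[
n^2\,\Bigl|\E\bigl[Y\bigl(e^{\ii T}-e^{\ii(T-tY)}\bigr)\bigr]-\ii t\,\E Y^2\,\E e^{\ii T}\Bigr|\nconv0 .
\]
\end{lem}

\begin{proof}
Write $a\wedge b=\min(a,b)$ and $D=2\wedge|R_1|+2\wedge|R_2|+2\wedge|tY|$. Then
\[
e^{\ii T}-e^{\ii(T-tY)}=\ii tY\int_0^1e^{\ii(T-vtY)}\,dv,
\]
and $|e^{\ii(T-vtY)}-e^{\ii T_0}|\le D$ for all $v\in[0,1]$, including $v=0$. Since $\E[Y^2e^{\ii T_0}]=\E Y^2\,\E e^{\ii T_0}$, the expression in the lemma is at most
\[
M\bigl(n^2\,\E[Y^2D]+n^2\,\E Y^2\,\E D\bigr).
\]
By \eqref{eq:mom} and \eqref{eq:R}, $n^2\E Y^2\le2$ and $\E D=O(Mn^{-1/2})$. It remains to bound $n^2\,\E[Y^2D]$.

Let $\eps>0$. For the last term of $D$,
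\begin{equation}\label{eq:a}
n^2\,\E[Y^2(2\wedge|tY|)]\le2n^2\,\E[Y^2\1_{\{|Y|\ge\eps\}}]+2M\eps .
\end{equation}
For the first term put $V=n\,\E[Y^2\mid X_1]=p\tilde H(1,1)/(n\theta^2)$, so that $n\,\E V\le2$. The pair $(X_2,Z_{12})$ is independent of $(X_1,R_1)$. Hence
\begin{equation}\label{eq:b}
\begin{aligned}
n^2\,\E[Y^2(2\wedge|R_1|)]&=n\,\E[V(2\wedge|R_1|)]\\
&\le2n\,\E[V\1_{\{V\ge\eps\}}]+\sqrt\eps\,n\,\E\bigl[\sqrt V\,|R_1|\bigr]\\
&\le2n\,\E[V\1_{\{V\ge\eps\}}]+M\sqrt{6\eps},
\end{aligned}
\end{equation}
by the Cauchy--Schwarz inequality and \eqref{eq:R}. By symmetry the same bound holds with $R_2$ in place of $R_1$.

The quantities $n^2\,\E[Y^2\1_{\{|Y|\ge\eps\}}]$ and $n\,\E[V\1_{\{V\ge\eps\}}]$ in \eqref{eq:a} and \eqref{eq:b} are exactly the left hand sides of \eqref{C2} and \eqref{C3}. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
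Fix $s$ with $|s|\le M$ and let $\varphi(t)=\E e^{\ii(sL+tQ)}$. As $Q$ is integrable, $\varphi$ is continuously differentiable. By symmetry in the indices, the two lemmas, \eqref{C4s} and $\tau^2=\binom n2\E Y^2$,
\[
\varphi'(t)=\ii\,\E[Qe^{\ii T}]=\ii\binom n2\E[Ye^{\ii T}]=-\tau^2t\,\varphi(t)+o(1),
\]
uniformly in $|t|\le M$. Since $\tau^2\le1$, the derivative of $e^{\tau^2t^2/2}\varphi(t)$ tends to $0$ uniformly on $[-M,M]$. Hence $e^{\tau^2t^2/2}\varphi(t)-\varphi(0)\to0$ there. This is the claim, because $\varphi(0)=\E e^{\ii sL}$ and $M$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi=(n\theta)^{-1}\sum_{k=2}^n\Psi_k(1)$, so that $A_1=\E[\xi\mid X_1]$. The function $f(x)=\max(|x|-\eps,0)^2$ is convex, and Jensen's inequality gives
\[
n\,\E[A_1^2\1_{\{|A_1|\ge2\eps\}}]\le4n\,\E f(A_1)\le4n\,\E f(\xi)\le4n\,\E[\xi^2\1_{\{|\xi|\ge\eps\}}].
\]
The right hand side tends to $0$ by \eqref{C1}, so the $A_j$ satisfy Lindeberg's condition. As $\sigma^2\le1$, the usual Taylor estimate yields
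\begin{align*}
\bigl|\E e^{\ii tL}-e^{-\sigma^2t^2/2}\bigr|
&\le n\,\bigl|\E e^{\ii tA_1}-e^{-\sigma^2t^2/(2n)}\bigr|\\
&\le n\,\E\bigl[|tA_1|^3\wedge|tA_1|^2\bigr]+\frac{t^4}{8n}\nconv0 .
\end{align*}
By Proposition \ref{prop:C4} we may apply Proposition \ref{prop:main}. With $s=t$ it gives
\[
\E e^{\ii t(L+Q)}=e^{-(\sigma^2+\tau^2)t^2/2}+o(1)\nconv e^{-t^2/2}.
\]
L\'evy's continuity theorem and the last assertion of Lemma \ref{lem:dec} finish the proof.
\end{proof}

\section{Alternative conditions for the Central Limit Theorem}\label{sec:alt}

The argument proves somewhat more than Theorem \ref{thm:main}.

\begin{cor}\label{cor:weak}
Theorem \ref{thm:main} remains true with \eqref{C4s} in place of \eqref{C4}. In particular, if $p\to0$, then \eqref{C1}--\eqref{C3} alone imply the CLT.
\end{cor}

\begin{proof}
Condition \eqref{C4} was used only to obtain \eqref{C4s}. By the Cauchy--Schwarz inequality, $\lambda^2\le\E[\tilde h^2(X_1,X_2)]\le\beta^2/p\le2\theta^2/p$. Thus $p\lambda/\theta\le\sqrt{2p}$.
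\end{proof}

\begin{rem}
Condition \eqref{C4s} is strictly weaker than \eqref{C4}. Take $h(x,y)=xy$ and a fixed law $\mu$ on $\R$ with mean $0$ and variance $1$. Then $g=0$ and $\theta^2=p/2$, and \eqref{C1}--\eqref{C3} hold. The left hand side of \eqref{C4} equals $4$ for every $p$, whereas $p\lambda/\theta=\sqrt{2p}$. So Corollary \ref{cor:weak} gives a normal limit when $p\to0$. For fixed kernels, this effect of dilution goes back to \cite{Jan84}.
\end{rem}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
The $A_j$ are independent and centered. By \eqref{eq:deg}, $Y_{jk}$ has mean zero when we integrate over $X_j$ alone, or over $X_k$ alone. Every other variable in the list is free of at least one of $X_j$ and $X_k$, which proves orthogonality. In the same way $\E[h^2(X_1,X_2)]=\E[\tilde h^2(X_1,X_2)]+2\,\E[g^2(X_1)]$. Therefore
\[
\sigma^2=n\,\E A_1^2=\Bigl(1-\frac1n\Bigr)^2\frac{np\gamma^2}{\theta^2},\qquad
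n^2\,\E Y_{12}^2=\frac{\beta^2-2\gamma^2}{\theta^2},\qquad
\tau^2=\binom n2\E Y_{12}^2 .
\]
Now \eqref{eq:mom} follows from $\theta^2=np\gamma^2+\beta^2/2$ and $\gamma^2/\theta^2\le1/(np)\to0$.

Put $W=\binom n2\U/(n\theta)$. Inserting $h(x,y)=\tilde h(x,y)+g(x)+g(y)$ gives
\[
W-(L+Q)=\frac1{n\theta}\sum_{j<k}(Z_{jk}-p)\bigl(g(X_j)+g(X_k)\bigr).
\]
These summands are orthogonal, because the $Z_{jk}-p$ are centered and independent of each other and of the $X_j$. Consequently
\[
\E\bigl[(W-L-Q)^2\bigr]=\binom n2\frac{2(1-p)\gamma^2}{n^2\theta^2}\le\frac1{np}\nconv0 .
\]
As $\E[(L+Q)^2]=\sigma^2+\tau^2\to1$, we get $\E W^2\to1$. Since $\U/\sqrt{\Var\U}=W/\sqrt{\E W^2}$, the last assertion follows.
\end{proof}

\end{document}
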